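# A short proof that the CEL0 relaxation is exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soubies, Blanc-Féraud and Aubert showed that their Continuous Exact $\ell_0$ (CEL0) penalty relaxes $\ell_0$ regularized least squares exactly. No global minimizer is lost, and thresholding a local or global minimizer of the relaxation gives a minimizer of the same kind, with the same value, for the initial problem. We give a short, self-contained proof of these results under the original hypotheses. On the support of a local minimizer, the relaxed functional is locally majorized by a quadratic polynomial that touches it. This polynomial is bounded below and affine in each small entry, so it does not depend on the entries that thresholding removes.

**Key words** $\ell_0$ regularization, least squares, CEL0 penalty, exact relaxation, global minimizers, local minimizers, quadratic majorant

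## 1 Introduction

Sparse approximation and variable selection ask for data $d\in\mathbb R^M$ to be explained by a few of the columns $a_1,\dots,a_N$ of a matrix $A\in\mathbb R^{M\times N}$. Given $\lambda>0$, a standard model is the minimization of

$$G_{\ell_0}(x)=\tfrac12\|Ax-d\|^2+\lambda\|x\|_0, \tag{1.1}$$

where $\|x\|_0$ counts the nonzero entries of $x$. Assume that no column of $A$ vanishes, and write $u_+=\max(u,0)$. Soubies, Blanc-Féraud and Aubert [7] replace (1.1) by the continuous functional

$$G_{\mathrm{CEL0}}(x)=\tfrac12\|Ax-d\|^2+\sum_{i=1}^N\Big(\lambda-\tfrac{\|a_i\|^2}{2}\,(\theta_i-|x_i|)_+^2\Big),\qquad \theta_i=\frac{\sqrt{2\lambda}}{\|a_i\|}. \tag{1.2}$$

Their main result [7, Theorems 4.2 and 4.4] links the minimizers of the two functionals through the thresholding $x\mapsto x^0$. We also treat the variant $x\mapsto x^+$, which keeps the entries lying exactly at the threshold:

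$$x^0_i=x_i\,\mathbb 1_{\{|x_i|>\theta_i\}},\qquad x^+_i=x_i\,\mathbb 1_{\{|x_i|\ge\theta_i\}}. \tag{1.3}$$

The related arguments fall into three groups.

**The original proof and its erratum** The proof in [7] computes the Clarke generalized gradient of the penalty, describes the critical points, and then removes the small entries of a minimizer one at a time. The global part also uses a lower bound of Nikolova [5] and the existence of a minimizer of (1.2). The local part is more delicate, because removing an entry can destroy local minimality for (1.2). The authors repaired this step in an erratum [8], leaving the theorem unchanged. The repair goes through orthogonality relations between the columns in the support of a local minimizer.¹ To our knowledge, [7] as amended by [8] is still the reference proof.

**Strictly concave relaxations** CEL0 is the lower limit of a class of exact penalties [9], and shorter proofs are known away from this limit. Carlsson [1, Theorem 5.3] treats quadratic envelopes with parameter $\gamma>\|A\|^2$. Essafri, Calatroni and Soubies [2, Theorem 9], [3, Theorem 2] assume that the relaxed functional is strictly concave in each nonzero entry below the threshold. Under these hypotheses a local minimizer has no such entry, so there is nothing to remove. They exclude (1.2), whose local minimizers can have such entries (see §4).

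**Rounding and majorization** A function that is affine in each variable can be minimized over a box by moving the variables to endpoints one after another. This is classical in 0–1 optimization, see Rosenberg [6]. Majorants that touch a function at a given point are the basis of MM algorithms [4]. We borrow both ideas.

**Contributions and outline** We prove the global and the local theorem in full, and no cited result is used in the proofs. In §2 we normalize the problem and record the only computation needed. The proof is in §3. Its new step is Lemma 3.2, which removes all the small entries at once and treats local and global minimizers together. We need no generalized gradients, description of critical points, orthogonality relations, normal equations or existence theorem. In §4, two examples show why arguments in one variable do not suffice.

¹ This account of the method of [8] is from memory. Statement numbers for [7] refer to the preprint of January 2015. In the journal version, the two theorems are numbered 4.5 and 4.8.

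## 2 The relaxed functional in one variable

Substitute $x_i=\theta_ix_i'$, $a_i=\|a_i\|a_i'$ and $d=\sqrt{2\lambda}\,d'$, and drop the primes. This rescaling preserves supports, the maps (1.3), and global, local and strict minimizers. Now $\|a_i\|=1$ and all the thresholds equal $1$. The functionals $G_{\ell_0}/\lambda$ and $G_{\mathrm{CEL0}}/\lambda$ become

$$F(x)=\|Ax-d\|^2+\|x\|_0,\qquad G(x)=\|Ax-d\|^2+\sum_{i=1}^N\psi(x_i), \tag{2.1}$$

where

$$\psi(t)=1-(1-|t|)_+^2=\begin{cases}2|t|-t^2&\text{if }|t|\le1,\\ 1&\text{if }|t|\ge1.\end{cases} \tag{2.2}$$

We use the following notation:

- $e_i$ is the $i$th vector of the standard basis,
- $\sigma(x)=\{i:x_i\ne0\}$ is the support of $x$,
- $S(x)=\{i:0<|x_i|<1\}$ indexes the *small* entries of $x$.

Global minimizers count as local minimizers. From (2.2),

$$G(x)\le F(x),\quad\text{with equality if }S(x)=\emptyset. \tag{2.3}$$

Since $\|a_i\|=1$, the coefficient of $x_i^2$ in $\|Ax-d\|^2$ is $1$. Hence, for $s=\pm1$ and with the other entries fixed,

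$$x_i\longmapsto\|Ax-d\|^2+2sx_i-x_i^2\quad\text{is affine on }\mathbb R. \tag{2.4}$$

In particular, $G$ is affine in $x_i$ on $[0,1]$ and on $[-1,0]$, as observed in [7, §2]. Our simplification comes from using (2.4) on the whole real line.

## 3 On the minimizers of the two functionals

### 3.1 Removing the small entries

We first compare the optimal values.

**Lemma 3.1. Equal infima:** *We have $\inf F=\inf G$.*

*Proof.* Let $x\in\mathbb R^N$ and $i\in S(x)$. By (2.4), replacing $x_i$ by the better of $0$ and $\operatorname{sign}(x_i)$ does not increase $G$. Doing so for each $i\in S(x)$ in turn gives a point $y$ with $S(y)=\emptyset$, so $F(y)=G(y)\le G(x)$. Thus $\inf F\le\inf G$, and (2.3) gives the reverse inequality. $\square$

The next lemma is the main step.

**Lemma 3.2. Thresholding a local minimizer:** *If $x$ is a local minimizer of $G$, then $x^+$ is a local minimizer of $F$ and $F(x^+)=G(x)$.*

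*Proof.* Put $S=S(x)$, $L=\sigma(x^+)$ and $s_i=\operatorname{sign}(x_i)$. On the subspace $E=\{y:\sigma(y)\subseteq S\cup L\}$, which contains $x$, consider the polynomial

$$Q(y)=\|Ay-d\|^2+\sum_{i\in S}(2s_iy_i-y_i^2)+\#L. \tag{3.1}$$

For $y\in E$ near $x$, we have $\psi(y_i)=2s_iy_i-y_i^2$ when $i\in S$, and $\psi(y_i)\le1=\psi(x_i)$ when $i\in L$. Therefore

$$Q(y)\ge G(y)\ge G(x)=Q(x).$$

A local minimum of a polynomial of degree at most two is global, as one sees by restricting to lines. So $x$ minimizes $Q$ on all of $E$.

By (2.4), $Q$ is affine in each variable $y_i$ with $i\in S$. An affine function on $\mathbb R$ that is bounded below is constant, so *$Q$ does not depend on these variables*. Hence

$$Q(x^+)=Q(x)=\min_E Q.$$

On vectors with support $L$, the functions $Q$ and $F$ coincide. Thus $F(x^+)=G(x)$, and $F(y)\ge F(x^+)$ whenever $\sigma(y)=L$. Any other $y\in\mathbb R^N$ close enough to $x^+$ has support strictly containing $L$. This raises the $\ell_0$ term by at least $1$, while by continuity the data term drops by less than $1$. So $F(y)\ge F(x^+)$ in this case too. $\square$

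The points $x^0$ and $x^+$ differ only when some $|x_k|$ equals $1$. A small shift removes this case, by the flatness already noted in the proof of [7, Lemma 4.1].

**Lemma 3.3. Entries at the threshold:** *Lemma 3.2 also holds with $x^0$ in place of $x^+$.*

*Proof.* Let $U$ be an open neighborhood of $x$ on which $G\ge G(x)$, and suppose that $|x_k|=1$. By (2.1) and (2.2), with $c=2x_k\langle a_k,Ax-d\rangle$,

$$G(x+tx_ke_k)=G(x)+ct+(t_+)^2\qquad\text{for }t\ge-1. \tag{3.2}$$

Minimality at $t=0$ forces $c=0$. We can therefore decrease $|x_k|$ slightly without leaving $U$ or changing $G$, and the new point is again a local minimizer. Repeating this for each such $k$ gives a local minimizer $z$ with $G(z)=G(x)$ and $z^+=x^0$. Apply Lemma 3.2 to $z$. $\square$

### 3.2 Exactness of the relaxation

The next two statements are Theorems 4.2 and 4.4 of [7]. They hold for every $d\in\mathbb R^M$, every $\lambda>0$ and every $A$ with nonzero columns. The proofs use the normalization of §2.

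**Theorem 3.4. Global minimizers:**

*(i) Every global minimizer of $G_{\ell_0}$ is a global minimizer of $G_{\mathrm{CEL0}}$.*

*(ii) For every global minimizer $\hat x$ of $G_{\mathrm{CEL0}}$, the point $\hat x^0$ is a global minimizer of $G_{\ell_0}$, and*

$$G_{\mathrm{CEL0}}(\hat x)=G_{\mathrm{CEL0}}(\hat x^0)=G_{\ell_0}(\hat x^0). \tag{3.3}$$

**Theorem 3.5. Local minimizers:** *For every local minimizer $\hat x$ of $G_{\mathrm{CEL0}}$, the point $\hat x^0$ is a local minimizer of $G_{\ell_0}$ and (3.3) holds. If $\hat x$ is not global, neither is $\hat x^0$.*

*Proof of both theorems.* If $x$ minimizes $F$, then $G(x)\le F(x)=\inf G$ by (2.3) and Lemma 3.1. This is (i).

Now let $\hat x$ be a local minimizer of $G$. By Lemma 3.3 and (2.3), $\hat x^0$ is a local minimizer of $F$ and $G(\hat x)=F(\hat x^0)=G(\hat x^0)$. Since the infima agree, $\hat x$ is global for $G$ if and only if $\hat x^0$ is global for $F$. This gives (ii) and Theorem 3.5. $\square$

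Using Lemma 3.2 instead of Lemma 3.3 proves both theorems with $\hat x^+$ in place of $\hat x^0$. The statement on strict minimizers, [7, Corollary 4.3], follows as well.

**Corollary 3.6. Strict minimizers:** *A strict local minimizer $\hat x$ of $G_{\mathrm{CEL0}}$ satisfies $\hat x=\hat x^0$ and is a strict local minimizer of $G_{\ell_0}$.*

*Proof.* By (3.2) with $c=0$, strictness excludes $|\hat x_k|=1$. It also excludes $i\in S(\hat x)$, since then $G(\hat x+te_i)\le Q(\hat x+te_i)=G(\hat x)$ for small $t$. So $\hat x=\hat x^0$, and $F(\hat x)=G(\hat x)<G(y)\le F(y)$ for all $y\neq\hat x$ near $\hat x$. $\square$

**Remark 3.1.** Existence of minimizers is now a consequence of the theorem. For each $\omega\subseteq\{1,\dots,N\}$, choose a least squares solution $z_\omega$ among the vectors supported in $\omega$. Then $F(z_{\sigma(y)})\le F(y)$ for all $y$, so one of these finitely many points minimizes $F$. By Theorem 3.4(i), it also minimizes $G$.

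**Remark 3.2.** The orthogonality relations are also a consequence. For $i\in S$ and $j\in\sigma(x)\setminus\{i\}$, the coefficient of $y_iy_j$ in (3.1) is $2\langle a_i,a_j\rangle$. It vanishes because $Q$ does not depend on $y_i$.

## 4 Two examples in the plane

These examples are not needed for the proof. They show the two obstacles that Lemma 3.2 avoids. In both, we use (2.1) with $a_1=(1,0)^T$ and $a_2=(3/5,4/5)^T$.

**Thresholding can destroy local minimality for $G$** Let $d=(1,3/4)^T$. On $[0,1]\times[-1,1]$,

$$G(y)=\|d\|^2+2|y_2|-\tfrac65(2-y_1)\,y_2. \tag{4.1}$$

Since $\frac65\cdot\frac32<2$, the point $x=(1/2,0)$ is a local minimizer of $G$, and it has a small entry. The point $x^0=0$ is not a local minimizer of $G$, because $G(0,t)=G(0)-2t/5$ for $0\le t\le1$. This is the phenomenon behind the erratum [8]. In our proof, the property that survives thresholding is global minimality for $Q$.

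**Minimality in each variable is not enough** Let $d=(11/5,1)^T$ and $x=(1/5,2)$. Up to additive constants,

$$G(t,2)=(t-1)^2+\psi(t),\qquad G(1/5,t)=(t-2)^2+\psi(t). \tag{4.2}$$

So $x$ minimizes $G$ along both coordinate lines, and in particular it is a critical point. Yet $x^0=(0,2)$ is not a local minimizer of $F$, since the least squares coefficient on its support is $\langle a_2,d\rangle=53/25\neq2$. A proof of Theorem 3.5 must therefore vary several entries together. Ours does so once, in passing from a local to a global minimum of $Q$.

## 5 Conclusions and perspectives

The exactness of the CEL0 relaxation comes from the cancellation (2.4). On a bounded interval, it allows rounding and shows that the two infima agree. On the whole line, it shows that the majorant (3.1) does not depend on the small entries of a local minimizer.

The rounding argument only needs concavity in each small entry, whereas Lemma 3.2 uses the fact that $Q$ is quadratic. It would be interesting to know for which non-quadratic data terms the strict concavity assumed in [2, 3] can be weakened to concavity, at the price of a thresholding step.
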